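# Short Proofs for the Complexity and Expressiveness of ATL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laroussinie, Markey and Oreiby proved that, when the number of agents is part of the input, ATL model checking is $\Delta_2^P$-complete on alternating transition systems and $\Delta_3^P$-complete on implicit concurrent game structures. We give a short proof of both results. The two lower bounds come from one argument, which starts from an arbitrary oracle machine and relies only on the Cook–Levin theorem. They need a single atomic proposition and no temporal modality other than "Next". We also give a short proof of the same authors' expressiveness theorem: for a coalition that is neither empty nor the set of all agents, "Release" cannot be defined from "Next", "Always" and "Until".

## 1. Introduction

**Model checking ATL.** Alternating-time temporal logic [AHK98, AHK02] describes what coalitions of agents can enforce in a game played on a finite graph. Its formulae can be checked in polynomial time when the transition table is written out in full. That table, however, may be exponential in the number of agents.

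**Multi-agent models.** Two standard models avoid writing the table. In an *alternating transition system* (ATS), agents pick sets of locations, and the play moves to the common element of these sets. In an *implicit concurrent game structure* (implicit CGS), transitions are selected by boolean guards. The main theorem of Laroussinie, Markey and Oreiby [LMO08] is that model checking is $\Delta_2^P$-complete for the first model and $\Delta_3^P$-complete for the second, when the number of agents is not fixed.

**Our contributions.** We reprove this theorem (Theorems 3.5 and 3.7). Its difficulty lies in the lower bounds.

In [LMO08], a coalition announces the answers to a sequence of satisfiability queries, and an opponent may challenge any answer. A challenged "yes" is defended by continuing the play under an Until modality. A challenged "no" is defended through two auxiliary locations and a negated subformula. Correctness requires following strategies over many rounds, and is proved separately for each model.

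Here the coalition supplies the certificates for all its "yes" answers in its first move, so only the "no" answers need to be challenged. Each query becomes one location, and the formula is obtained by iterating

$$\psi\ \longmapsto\ \langle\!\langle A\rangle\!\rangle\mathsf X\,(p\lor\neg\psi).$$

One induction, about single moves, then covers both models. We do not assume that any problem is complete for $\Delta_2^P$ or $\Delta_3^P$.

We also reprove the inexpressibility of Release, for coalitions other than the empty and the full one (Theorem 4.1). We use structures on which Always and Until are trivial for every coalition, so that only Next remains to be analysed.

**Related works.** Jamroga and Dix [JD05] proved NP-hardness for ATSs and $\Sigma_2^P$-hardness for implicit CGSs, with agents standing for boolean variables. The reductions of [LMO08] start from the problem SNSAT of [LMS01] and its analogue one level higher. From these papers we keep the use of one level of formula nesting per query, and from [LMO08] the challenging opponent and the representation of a clause by up to eight ATS locations. Two-sided challenges also appear in the recent reduction of Wang and de Haan [WdH26] for a logic of knowing how.

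The idea of certifying only positive oracle answers is Krentel's [Kre88, Kre92]: the true answers form the lexicographically largest string that can be so certified. Lemma 3.2 is a bit-by-bit form of his argument, and we prove it in full. Our point is that this form fits a single ATL modality.

To our recollection, a technical report of Bulling [Bul10] already establishes $\Delta_3^P$-hardness of the Next fragment on implicit CGSs. We could not consult it, so we cannot compare the two proofs, and we claim no priority for that refinement.

**Plan of the paper.** Section 2 fixes the definitions. Section 3 proves the complexity results, and Section 4 treats Release.

## 2. Definitions

### 2.1. Concurrent game structures and alternating transition systems

Both models have finite sets $\mathrm{Agt}$ of agents and $\mathrm{Loc}$ of locations. Each location is labelled with a set of atomic propositions. At each location, each agent has a finite nonempty set of moves. All these data are listed in the input. A choice of one move per agent determines a successor location, as follows.

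- In a **CGS**, the successor is given by a transition function $\mathrm{Edg}$. In an **implicit CGS**, this function is described at each location by a list of pairs (guard, location). Guards are boolean combinations of atoms "$a=c$", meaning that agent $a$ plays move $c$. The last guard is $\top$, and the first true guard selects the successor.
- In an **ATS**, moves are subsets of $\mathrm{Loc}$. Every choice of one move per agent must have exactly one common element, which is the successor.

### 2.2. Coalitions, strategies and outcomes

A move $\sigma$ of a coalition $A\subseteq\mathrm{Agt}$ at $\ell$ consists of one move for each member of $A$. We write $\mathrm{Next}(\ell,A,\sigma)$ for the set of successors obtained by completing $\sigma$ with moves of the other agents. For $S\subseteq \mathrm{Loc}$, put

$$\mathrm{CPre}(A,S)=\{\ell \mid \mathrm{Next}(\ell,A,\sigma)\subseteq S\text{ for some move }\sigma\text{ of }A\text{ at }\ell\}.$$

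A *strategy* $f$ for $A$ assigns to each finite history a move of $A$ at its last location. Its *outcomes* from $\ell_0$ are the sequences $\ell_0\ell_1\cdots$ with $\ell_{i+1}\in\mathrm{Next}(\ell_i,A,f(\ell_0\cdots\ell_i))$ for all $i$.

### 2.3. The logic ATL

Formulae are given by

$$\varphi,\psi::=\top\mid p\mid\neg\varphi\mid\varphi\lor\psi\mid\langle\!\langle A\rangle\!\rangle\mathsf X\varphi\mid\langle\!\langle A\rangle\!\rangle\varphi\,\mathsf U\,\psi\mid\langle\!\langle A\rangle\!\rangle\varphi\,\mathsf R\,\psi .$$

Next ($\mathsf X$) and Until ($\mathsf U$) have their usual meaning on sequences. Release is $\varphi\,\mathsf R\,\psi\equiv\neg(\neg\varphi\,\mathsf U\,\neg\psi)$, and Always is $\mathsf G\varphi\equiv\bot\,\mathsf R\,\varphi$. A location satisfies $\langle\!\langle A\rangle\!\rangle\pi$ if $A$ has a strategy all of whose outcomes from that location satisfy $\pi$. This is the logic of [LMO08], with negated path formulae rewritten using $\mathsf X$ and $\mathsf R$.

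We write $[\![\varphi]\!]$ for the set of locations satisfying $\varphi$. The following characterization is standard (see [AHK02] for $\mathsf X$, $\mathsf G$ and $\mathsf U$).

**Lemma 2.1.** *We have $[\![\langle\!\langle A\rangle\!\rangle\mathsf X\varphi]\!]=\mathrm{CPre}(A,[\![\varphi]\!])$, and*

$$[\![\langle\!\langle A\rangle\!\rangle\varphi\,\mathsf U\,\psi]\!]=\mu Z.\ [\![\psi]\!]\cup([\![\varphi]\!]\cap\mathrm{CPre}(A,Z)),$$

$$[\![\langle\!\langle A\rangle\!\rangle\varphi\,\mathsf R\,\psi]\!]=\nu Z.\ [\![\psi]\!]\cap([\![\varphi]\!]\cup\mathrm{CPre}(A,Z)).$$

*Proof.* The case of $\mathsf X$ is immediate.

Inside the least fixpoint, $A$ wins by forcing the play into earlier stages of the iteration until $\psi$ holds. Outside it, $\psi$ fails, and either $\varphi$ fails or every move of $A$ allows a successor that is again outside. Hence every strategy has an outcome violating $\varphi\,\mathsf U\,\psi$.

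Inside the greatest fixpoint, $A$ wins by staying inside until $\varphi$ holds, or forever. Conversely, a winning location satisfies $\psi$. If it violates $\varphi$, the first move of a winning strategy leads only to winning locations. The winning set is thus a post-fixpoint, so it lies in the greatest fixpoint. ∎

## 3. Complexity of ATL model checking

The problem is to decide whether a given location of a given structure satisfies a given formula. The number of agents is not fixed. Recall that $\Delta_{k+1}^P=\mathrm P^{\Sigma_k^P}$ and $\Sigma_1^P=\mathrm{NP}$. Hardness is under many-one logarithmic-space reductions, with formulae written as trees.

### 3.1. Upper bounds

The algorithm is the usual one, as in [LMO08].

**Proposition 3.1.** *ATL model checking is in $\Delta_3^P$ on implicit CGSs and in $\Delta_2^P$ on ATSs.*

*Proof.* By Lemma 2.1, the subformulae can be evaluated bottom-up, with $O(|\mathrm{Loc}|^2)$ tests of the form $\ell\in\mathrm{CPre}(A,S)$ for each of them.

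In an implicit CGS, such a test asks for a move of $A$ all of whose completions lead into $S$. The successor of a complete move is computable in polynomial time, so the test is in $\Sigma_2^P$.

In an ATS, the singleton condition shows that $\ell'\in\mathrm{Next}(\ell,A,\sigma)$ iff $\ell'$ belongs to every component of $\sigma$ and each agent outside $A$ has some move at $\ell$ containing $\ell'$. This is decidable in polynomial time, so guessing $\sigma$ puts the test in NP. (The singleton condition itself is in coNP, so one more oracle call checks that the input is an ATS.) ∎

### 3.2. From oracle machines to formulae

We use the Cook–Levin theorem in the following form [Pap94].

> Let $Q(w,u)$ be a polynomial-time predicate, where $|u|$ is a fixed polynomial in $|w|$. From $w$ one can compute in logarithmic space a 3-CNF formula $\gamma(u,v)$ such that, for every $u$, $Q(w,u)$ holds iff $\exists v\,\gamma(u,v)$.

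**Lemma 3.2.** *Let $k\in\{1,2\}$ and $L\in\Delta_{k+1}^P$. From a word $w$ one can compute in logarithmic space integers $1\le n\le m$ and a boolean formula $\theta$, defining a set $V\subseteq\{0,1\}^m$ by*

- *$V=\{x\mid\theta(x)\}$, with $\theta$ in 3-CNF, if $k=1$;*
- *$V=\{x\mid\forall y\ \theta(x,y)\}$, if $k=2$,*

*with the following property. There exist bits $z_1,\dots,z_n$ such that $z_n=1$ iff $w\in L$ and, for every $i\le n$,*

$$z_i=1\iff\exists x\in V:\ x_i=1,\text{ and }z_j=0\text{ for all }j<i\text{ with }x_j=0.\tag{$*$}$$

*Proof.* Let $M$ decide $L$ with an oracle $O\in\Sigma_k^P$ that has both positive and negative instances. By adding a clock and dummy queries, we may assume that, whatever answers it receives, $M$ runs in polynomial time and asks exactly $n$ queries, where $n$ is a polynomial in $|w|$. We may also assume that its last query is a fixed positive instance if it is about to accept, and a fixed negative instance otherwise. Let $z=z_1\cdots z_n$ be the true answers on input $w$. Then $z_n=1$ iff $w\in L$.

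Call $s\in\{0,1\}^n$ *sound* if, when $M$ runs on $w$ with the answers $s$, every query answered $1$ belongs to $O$. In particular $z$ is sound. Soundness is a conjunction of polynomially many $\Sigma_k^P$ conditions, and so it is in $\Sigma_k^P$.

- If $k=1$, write it as $\exists u\,Q(w,s,u)$, with $Q$ polynomial-time. Apply Cook–Levin to $Q$, and take $\theta=\gamma$ and $x=(s,u,v)$.
- If $k=2$, write it as $\exists u\,\forall u'\,Q(w,s,u,u')$. Apply Cook–Levin to $\neg Q$, and take $\theta=\neg\gamma$, $x=(s,u)$ and $y=(u',v)$.

In both cases, the sound strings are exactly the prefixes of length $n$ of the elements of $V$.

We now prove $(*)$. If $z_i=1$, any $x\in V$ extending $z$ satisfies the right-hand side. Conversely, let $x$ satisfy the right-hand side, so that $x_j\ge z_j$ for all $j\le i$. We show $x_j=z_j$ for $j\le i$ by induction on $j$. If $x$ and $z$ agree before position $j$, they lead $M$ to the same $j$-th query. Soundness then gives $x_j\le z_j$, hence equality. In particular $z_i=x_i=1$. ∎

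Condition $(*)$ mentions earlier bits only negatively, which lets one modality express it. For a coalition $A$ and a proposition $p$, define

$$\psi_0=\top,\qquad\psi_{t+1}=\langle\!\langle A\rangle\!\rangle\mathsf X\,(p\lor\neg\psi_t).$$

The tree of $\psi_n$ has $O(n)$ nodes. Call a location a *trap* if it is not labelled $p$ but all its successors are.

**Lemma 3.3.** *Let $n,m,V,z$ be as in Lemma 3.2. Consider a CGS or an ATS with locations $q_1,\dots,q_n$ not labelled $p$. Suppose that the moves of $A$ at each $q_i$ are indexed, possibly with repetitions, by the vectors $x\in\{0,1\}^m$ with $x_i=1$, and that:*

- *(a) if $x\notin V$, then $\mathrm{Next}(q_i,A,x)$ contains a trap;*
- *(b) if $x\in V$, then the locations of $\mathrm{Next}(q_i,A,x)$ not labelled $p$ are exactly the $q_j$ with $j<i$ and $x_j=0$.*

*Then, for all $i\le n$ and $t\ge i$, we have $q_i\models\psi_t$ iff $z_i=1$. In particular, $q_n\models\psi_n$ iff $w\in L$.*

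*Proof.* We use induction on $i$. A trap satisfies all of $\psi_0,\psi_1,\dots$, so it violates $p\lor\neg\psi_{t-1}$. By (a) and (b), a move $x$ therefore witnesses $\psi_t$ at $q_i$ iff $x\in V$ and $q_j\not\models\psi_{t-1}$ for all $j<i$ with $x_j=0$. For such $j$ we have $t-1\ge j$, so by induction $q_j\not\models\psi_{t-1}$ is equivalent to $z_j=0$. The existence of a witnessing move is thus the right-hand side of $(*)$. ∎

It remains to realize (a) and (b) in each model. In both cases $A=\{A_1,\dots,A_m\}$, agent $A_h$ chooses the bit $x_h$, and an opponent $D$ chooses what to challenge.

### 3.3. Model checking ATL on implicit CGSs

**Proposition 3.4.** *On implicit CGSs, model checking is $\Delta_3^P$-hard, already for the formulae $\psi_n$.*

*Proof.* Let $L\in\Delta_3^P$ and apply Lemma 3.2 with $k=2$. Besides $A$ and $D$, there is an agent $B_h$ for each variable $y_h$. Agent $D$ has moves $1,\dots,n$. The other agents have moves $0$ and $1$, except that $A_i$ has only move $1$ at $q_i$.

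The locations are $q_1,\dots,q_n$, $\mathit{ok}$ and $\mathit{bad}$, and only $\mathit{ok}$ is labelled $p$. Both $\mathit{ok}$ and $\mathit{bad}$ always lead to $\mathit{ok}$, so $\mathit{bad}$ is a trap. Let $\hat\theta$ be $\theta$ with each $x_h$ replaced by "$A_h=1$" and each $y_h$ by "$B_h=1$". The transition list at $q_i$ is

$$(\neg\hat\theta,\ \mathit{bad}),\qquad(D=j\land A_j=0,\ q_j)\ \text{ for }1\le j<i,\qquad(\top,\ \mathit{ok}).$$

If $x\notin V$, the agents $B_h$ can make the first guard true, which gives (a). If $x\in V$, that guard is always false, and the remaining entries give (b). The structure is computable in logarithmic space, and Lemma 3.3 concludes. ∎

Together with Proposition 3.1, this gives:

**Theorem 3.5.** *ATL model checking on implicit CGSs, with the number of agents part of the input, is $\Delta_3^P$-complete. Hardness holds with one atomic proposition and $\mathsf X$ as the only temporal modality.*

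### 3.4. Model checking ATL on ATSs

**Proposition 3.6.** *On ATSs, model checking is $\Delta_2^P$-hard, already for the formulae $\psi_n$.*

*Proof.* Let $L\in\Delta_2^P$ and apply Lemma 3.2 with $k=1$. A *test* is either a clause of $\theta$, which *reads* its at most three variables, or an index $j\le n$, which reads $x_j$.

The locations are the pairs $(c,\alpha)$, where $c$ is a test and $\alpha$ is a valuation of the variables that $c$ reads. Put $q_j=(j,\ x_j\mapsto0)$ and $\mathit{ok}=(1,\ x_1\mapsto1)$. Every location is labelled $p$, except the $q_j$ and the pairs $(c,\alpha)$ where $c$ is a clause falsified by $\alpha$.

The agents are $A_1,\dots,A_m$ and $D$. Their moves at $q_i$ are as follows.

- For $\beta\in\{0,1\}$, agent $A_h$ has the move $\{(c,\alpha)\mid c\text{ does not read }x_h,\text{ or }\alpha(x_h)=\beta\}$. When $h=i$, only $\beta=1$ is allowed.
- For each test $c$ that is a clause or an index at most $i$, agent $D$ has the move consisting of all locations with first component $c$.

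At every other location, each agent has the single move $\{\mathit{ok}\}$. The locations of falsified clauses are therefore traps.

If $A$ plays $x$ and $D$ plays $c$ at $q_i$, the moves have exactly one common element. It is $(c,x|_c)$, where $x|_c$ is the restriction of $x$ to the variables read by $c$. So the structure is an ATS, and

$$\mathrm{Next}(q_i,A,x)=\{(c,x|_c)\mid c\text{ is a clause or an index at most }i\}.$$

If $x\notin V$, this set contains the location of a falsified clause, which gives (a). If $x\in V$, its members not labelled $p$ are the $q_j$ with $j\le i$ and $x_j=0$. Since $x_i=1$, this gives (b).

There are at most eight locations per test, and the structure is computable in logarithmic space. Lemma 3.3 concludes. ∎

Together with Proposition 3.1, this gives:

**Theorem 3.7.** *ATL model checking on ATSs, with the number of agents part of the input, is $\Delta_2^P$-complete. Hardness holds with one atomic proposition and $\mathsf X$ as the only temporal modality.*

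## 4. Expressiveness

Let $\mathrm{ATL}_{\rm orig}$ be the logic of [AHK02], whose modalities are $\langle\!\langle C\rangle\!\rangle\mathsf X$, $\langle\!\langle C\rangle\!\rangle\mathsf G$ and $\langle\!\langle C\rangle\!\rangle\mathsf U$ for arbitrary coalitions $C$.

**Theorem 4.1.** *Let $\emptyset\ne A\subsetneq\mathrm{Agt}$. No $\mathrm{ATL}_{\rm orig}$ formula is equivalent to $\Phi=\langle\!\langle A\rangle\!\rangle\,a\,\mathsf R\,b$, either over CGSs or over ATSs.*

The condition on $A$ is necessary: for the two excluded coalitions, $\Phi$ is expressible in CTL. As in [LMO08], we compare locations that $\Phi$ separates but shallow formulae do not. The structures we use are different.

Fix agents $1\in A$ and $2\notin A$. All other agents have a single move. For $N\ge1$, the CGS $\mathcal C_N$ has locations $0,1,\dots,N,\omega,e$. Proposition $b$ holds everywhere except at $0$, and $a$ holds only at $e$. With the convention $\omega-1=\omega$, put

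$$K(\ell)=\{\ell,\ \ell-1,\ e\}\ \text{ for }\ell\in\{1,\dots,N,\omega\},\qquad K(0)=K(e)=\mathrm{Loc}.$$

Fix any group operation $\oplus$ on $\mathrm{Loc}$. At each location $\ell$, agent 2 picks some $c\in\mathrm{Loc}$. Agent 1 has two options:

- pick some $r\in\mathrm{Loc}$, in which case the successor is $r\oplus c$;
- play a special move $\star$, in which case the successor is $c$ if $c\in K(\ell)$, and $\ell$ otherwise.

Thus a coalition containing both agents can force any successor. For any other coalition $C$, the set $\mathrm{Next}(\ell,C,\sigma)$ is $K(\ell)$ if $1\in C$ and agent 1 plays $\star$, and is $\mathrm{Loc}$ otherwise.

**Lemma 4.2.** *In $\mathcal C_N$, an $\mathrm{ATL}_{\rm orig}$ formula with at most $d$ nested $\mathsf X$ has the same truth value at all locations of $T_d=\{\ell\in\mathbb N\mid d<\ell\le N\}\cup\{\omega\}$.*

*Proof.* We use structural induction. Atoms and boolean connectives are immediate. Consider a modality with coalition $C$. All equivalences below are meant in $\mathcal C_N$.

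Suppose first that $C$ contains agents 1 and 2, so that it can stay put or jump anywhere.

- $\langle\!\langle C\rangle\!\rangle\mathsf X\varphi$ has the same value everywhere.
- $\langle\!\langle C\rangle\!\rangle\mathsf G\varphi$ is equivalent to $\varphi$.
- $\langle\!\langle C\rangle\!\rangle\varphi\,\mathsf U\,\psi$ is equivalent to $\varphi\lor\psi$ if $\psi$ holds somewhere, and to $\bot$ otherwise.

For any other $C$, every strategy from $\ell$ has an outcome that stays at $\ell$ forever. For each $\ell'$, it also has an outcome beginning with $\ell\,e\,\ell'$.

- By the first fact, $\langle\!\langle C\rangle\!\rangle\varphi\,\mathsf U\,\psi$ is equivalent to $\psi$.
- By the second, $\langle\!\langle C\rangle\!\rangle\mathsf G\varphi$ holds everywhere if $\varphi$ does, and nowhere otherwise.
- If $1\notin C$, then $\langle\!\langle C\rangle\!\rangle\mathsf X\varphi$ has the same value everywhere.

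In all these cases the induction hypothesis gives the claim. The remaining case is $\langle\!\langle C\rangle\!\rangle\mathsf X\varphi$ with $1\in C$ and $2\notin C$. This formula holds at $\ell$ iff $\varphi$ holds throughout $K(\ell)$. For $\ell\in T_d$, both $\ell$ and $\ell-1$ lie in $T_{d-1}$, where $\varphi$ is constant. The third member $e$ of $K(\ell)$ does not depend on $\ell$. Hence the value is constant on $T_d$. ∎

*Proof of Theorem 4.1.* We have $\omega\models\Phi$: if agent 1 always plays $\star$, the play stays at $\omega$ forever or until it reaches $e$. We have $N\not\models\Phi$: every strategy of $A$ has an outcome beginning with $N,N-1,\dots,0$, on which $b$ fails before $a$ has held. Given an $\mathrm{ATL}_{\rm orig}$ formula with $d$ nested $\mathsf X$, take $N=d+1$. By Lemma 4.2 the formula does not separate $N$ from $\omega$, so it is not equivalent to $\Phi$ over CGSs.

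For ATSs we use the standard translation [GJ04, LMO08]. The new locations are the triples $(\ell,r,c)$, where $r$ (possibly $\star$) and $c$ are moves of agents 1 and 2. Let $\pi(\ell,r,c)$ be the corresponding successor in $\mathcal C_N$, and give the triple the label of that successor. The map $\pi$ is onto.

At a triple with image $\ell$, move $r$ of agent 1 is the set of triples $(\ell,r,\cdot)$, and move $c$ of agent 2 is the set of triples $(\ell,\cdot,c)$. Each other agent plays the set of all triples. These moves meet exactly in $(\ell,r,c)$, so we obtain an ATS in which

$$\mathrm{CPre}(C,\pi^{-1}S)=\pi^{-1}\mathrm{CPre}(C,S)\quad\text{for all }C\text{ and }S.$$

By Lemma 2.1 and induction on formulae and fixpoint iterates, each triple satisfies the same ATL formulae as its image. Preimages of $N$ and $\omega$ therefore give the required counterexample. ∎

## 5. Conclusion

With an unbounded number of agents, the $\Delta_2^P$ and $\Delta_3^P$ lower bounds for ATL on ATSs and implicit CGSs have a common source. One move of a coalition certifies all positive oracle answers, and one negation checks the negative ones. Nesting Next and negation is therefore enough to reach the full complexity of the logic on both models. The inexpressibility of Release also reduces to a statement about Next, on structures where Always and Until are trivial.

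## References

- **[AHK98]** R. Alur, T. A. Henzinger and O. Kupferman. Alternating-time temporal logic. In *COMPOS'97*, LNCS 1536, pages 23–60. Springer, 1998.
- **[AHK02]** R. Alur, T. A. Henzinger and O. Kupferman. Alternating-time temporal logic. *Journal of the ACM*, 49(5):672–713, 2002.
- **[Bul10]** N. Bulling. Model checking coalition logic on implicit models is $\Delta_3$-complete. Technical report, Clausthal University of Technology, 2010. Cited from memory.
- **[GJ04]** V. Goranko and W. Jamroga. Comparing semantics of logics for multi-agent systems. *Synthese*, 139(2):241–280, 2004.
- **[JD05]** W. Jamroga and J. Dix. Do agents make model checking explode (computationally)? In *CEEMAS 2005*, LNCS 3690. Springer, 2005.
- **[Kre88]** M. W. Krentel. The complexity of optimization problems. *Journal of Computer and System Sciences*, 36(3):490–509, 1988.
- **[Kre92]** M. W. Krentel. Generalizations of Opt P to the polynomial hierarchy. *Theoretical Computer Science*, 97(2):183–198, 1992.
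- **[LMO08]** F. Laroussinie, N. Markey and G. Oreiby. On the expressiveness and complexity of ATL. *Logical Methods in Computer Science*, 4(2:7), 2008.
- **[LMS01]** F. Laroussinie, N. Markey and Ph. Schnoebelen. Model checking CTL⁺ and FCTL is hard. In *FoSSaCS 2001*, LNCS 2030. Springer, 2001.
- **[Pap94]** C. H. Papadimitriou. *Computational Complexity*. Addison-Wesley, 1994.
- **[WdH26]** Z. Wang and R. de Haan. The model checking problem for distributed knowing how is $\Delta_2^p$-complete. arXiv:2606.26709, 2026.
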